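# Entropy production in communication channels connected in series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals in cells and circuits often pass through a sequence of relays, each driven by the one before it. We ask how much entropy $n$ such channels must produce when the input is a telegraph process and the last node has to track its current value. The answer depends on how each node acts on the next. For energy switching with heat-bath kinetics, we prove that any fixed accuracy above chance requires an entropy production rate of order at least $n\ln n$, whatever the Hamiltonians, relaxation rates and numbers of states of the relays. We find the exact optimal coefficient for every nontrivial end-to-end channel. For symmetric channels it is concave in the capacity, so inverse multiplexing raises the cost of a long line, and it increases by a factor of at least $3/2$ if all nodes must relax at the same rate. For reservoir switching, we construct accurate lines whose total entropy production rate is bounded independently of $n$. These lines use couplings that can be turned off completely and rates $n^{O(\log n)}$ times the input rate.

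## I. Introduction

A signal rarely reaches its destination in one step. A receptor acts on a gene through a cascade of enzymes, and a bit crosses a chip through a row of repeaters. Every intermediate component fluctuates, and the next component spends energy copying those fluctuations along with the message. A thermodynamic account of communication should therefore say how the cost depends on the number of steps.

Tasnim, Freitas and Wolpert [1] introduced a minimal model of one step. An input controls the transition rates of an output, which does not act back on it. In *energy switching* the input shifts the output's energy levels. In *reservoir switching* it changes the output's couplings to its reservoirs. They found broadly similar relations between entropy production (EP) and capacity in the two scenarios. They then connected channels in parallel, and showed that dividing a stream among them (inverse multiplexing) lowers the EP where the cost is convex.

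Here we connect the same channels in series. The problem does not reduce to that of one channel, because the input of each link is the fluctuating output of the previous link. Its statistics, including how often it switches, depend on the design of everything upstream.

We first derive an exact formula for the EP of an energy switching line, with the heat-bath kinetics of [1]. It gives a lower bound of order $n\ln n$ that is explicit at every length (Theorem 1). We then determine the optimal coefficient (Theorem 2). The lines that attain it have a hierarchy of relaxation times, and lines with a single relaxation time do strictly worse (Theorem 3). Next we show that reservoir switching, with perfect off states and very fast relays, can remove the cost of distance altogether (Theorem 4). Finally, we show that the advice on inverse multiplexing is reversed for long energy switching lines. The longer proofs are in Materials and Methods.

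## II. Background on single channels and on cascades

When the input of a channel $W$ changes suddenly from $x$ to $x'$, relaxation of the output produces entropy $D(W(\cdot|x)\|W(\cdot|x'))$, where $D$ is the relative entropy [1]. Freitas, Harunari and Esposito [2] observed that the average of this quantity over independent inputs is the sum of the mutual information and the lautum information [3]. The EP per use is therefore at least the mutual information. Yadav and Wolpert [4] obtained a related bound from mismatch costs. Applied link by link, such bounds can give at most linear growth in $n$. Other studies compute the cost of propagation in particular media [5, 6].

No such bound holds for every mechanism. Landauer described communication with vanishing dissipation under slow external driving [7]. Barato, Hartich and Seifert showed that EP does not bound the information rate between the trajectories of a signal and a sensor [8].

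Information theory has its own results on cascades. Niesen, Fragouli and Tuninetti found that block lengths of order $\log n$ are needed to sustain rates above the zero-error capacity over $n$ hops [9]. The work closest to our Theorem 1 is that of Polyanskiy and Wu [10]. They proved that, along $n$ power-constrained Gaussian relays, the total variation dependence on the message is $O(1/\log n)$. We follow their strategy of iterating a nonlinear contraction inequality, with EP in place of power and with arbitrary links. These cascades are clocked, and each link is used once per message. Our nodes run continuously and pay for every fluctuation that reaches them. To our knowledge, the optimal EP of such a line has not been determined before.

## III. Stochastic thermodynamics of channels in series

A *line* of length $n$ has nodes $X_0,\dots,X_n$. The input $X_0$ takes values in $[L]=\{1,\dots,L\}$, with $L\ge2$, and is redrawn uniformly at rate $f$. This is the telegraph input of [1], with $f=Lf_s$. The output $X_n$ also takes values in $[L]$. The relays in between have arbitrary finite state spaces.

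While node $i-1$ is in state $a$, node $i$ jumps from $x$ to $y$ at rate $K_i(y|x;a)$. All lines below are irreducible and are taken in their steady state. With $k_B=1$, the total EP rate is the sum of the entropy flows out of the nodes:

$$
\dot\sigma=\sum_{i=1}^n\Phi_i,\qquad 
\Phi_i=\sum_{a,x,y}\Pr[X_{i-1}=a,X_i=x]\,K_i(y|x;a)\ln\frac{K_i(y|x;a)}{K_i(x|y;a)} .
\tag{1}
$$

Performance is measured by the equal-time channel and by the accuracy above chance,

$$
W^{(n)}(y|x)=\Pr[X_n=y\mid X_0=x],\qquad g=\Pr[X_n=X_0]-1/L .
$$

The largest conceivable accuracy is $g_0=1-1/L$.

An *energy switching line* has the heat-bath rates

$$
K_i(y|x;a)=r_i\,W_i(y|a),\qquad W_i(y|a)\propto e^{-H_i(y|a)/T}.
\tag{2}
$$

These are the kinetics of [1], with arbitrary rates $r_i>0$ and arbitrary finite Hamiltonians. Thus $W_i$ is any strictly positive channel. Several reservoirs of the form (2) add up to one of the same form, and merging them can only lower $\dot\sigma$, by the log-sum inequality. Our lower bounds therefore cover that case too.

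### A. An exact formula for the entropy production

Give node $i$ a Poisson clock of rate $r_i$, with $r_0=f$. At each ring, node $i\ge1$ is redrawn from $W_i(\cdot|X_{i-1})$. The value of a node can be traced back to the last ring of its clock, then to the preceding ring of the clock upstream, and so on to the input. We call this path a *lineage*. The construction is the usual duality for voter models [11].

Along a lineage, the values form a Markov chain $Y_0\to\cdots\to Y_n$ with uniform $Y_0$ and kernels $W_i$. Let $V(y|x)=\Pr[Y_n=y\mid Y_0=x]$, and let $\bar V$ be the average of the rows of $V$. The delays along the lineage are independent exponentials. If the input has been redrawn during their sum, it is independent of the output. Hence

$$
W^{(n)}=\theta V+(1-\theta)\bar V,\qquad \theta=\prod_{i=1}^n\frac{r_i}{r_i+f}.
\tag{3}
$$

Now fix $i\ge1$. Let $-G_i$ be the time of the last ring of clock $i$ before time $0$, and set $A=X_{i-1}(-G_i)$ and $A'=X_{i-1}(0)$. Given clock $i$ and the upstream trajectory, $X_i(0)$ has law $W_i(\cdot|A)$. Since $A$ and $A'$ have the same distribution, Eq. (1) becomes

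$$
\Phi_i=r_i\,\mathbb E\,D_i(A,A'),\qquad D_i(a,a')=D\big(W_i(\cdot|a)\,\|\,W_i(\cdot|a')\big).
$$

Follow the lineages of $A$ and $A'$. For $j<i$, let $G_j$ be the time between the two rings of clock $j$ that they use. Once this gap vanishes, the lineages stay together. Put

$$
\rho_{ji}=r_i\Pr[G_j>0]\quad(0\le j\le i),\qquad \rho_{-1,i}=0 .
$$

If the lineages first meet at node $j$, then $A$ and $A'$ are conditionally independent copies of $Y_{i-1}$ given $Y_j$. Call this joint law $Q_j$. If they never meet, $A$ and $A'$ are independent copies, with joint law $Q_{-1}$. We obtain

$$
\Phi_i=\sum_{j=-1}^{i-1}(\rho_{j+1,i}-\rho_{ji})\,c_{ji},\qquad c_{ji}=\mathbb E_{Q_j}D_i(A,A').
\tag{4}
$$

Every term is nonnegative. The weights depend only on the rates, and the costs $c_{ji}$ only on the Hamiltonians. The term $j=-1$ is the cost of copying new inputs. The other terms are the cost of copying noise generated upstream.

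**Lemma 1.** *For $1\le i\le n$ and $0\le j\le i$,*

$$
\Big(\sum_{l=j}^i\frac1{r_l}\Big)^{-1}\le\rho_{ji}\le\min_{j\le l\le i}r_l,
\qquad \rho_{0i}\le\frac{fr_1}{f+r_1}.
$$

*If $r_1=\dots=r_n=r$, then $\rho_{0i}\ge f(1-2f\sqrt n/r)$, and $\rho_{ji}=r\,u_{i-j}$ for $j\ge1$, where $u_k=\binom{2k}{k}4^{-k}$.*

Since $1/\theta\ge1+f\sum_{l\ge1}1/r_l$, the lemma gives

$$
\rho_{0i}\ge f\theta,\qquad \rho_{1i}\ge\frac{f\theta}{1-\theta}.
\tag{5}
$$

### B. A lower bound at every length

**Theorem 1.** *Every energy switching line with accuracy $g>0$ satisfies*

$$
\dot\sigma\ \ge\ f\,g\,n\ln\frac{n}{\ln(g_0/g)} .
\tag{6}
$$

*If the output is instead read after any fixed delay $\tau$, so that $g=\Pr[X_n(\tau)=X_0(0)]-1/L>0$, the bound holds with the prefactor $fg$ replaced by $fg^2/2$.*

*Proof.* Let $g_i=\mathbb E\max_x\Pr[Y_0=x\mid Y_i]-1/L$. Then $g_0\ge g_1\ge\dots\ge g_n$, and $g\le\theta g_n$ by Eq. (3).

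Let $P$ be the joint law of $(Y_{i-1},Y_i)$ and let $P'$ be the product of its marginals. As in [2], $c_{-1,i}=D(P\|P')+D(P'\|P)$. Let $\hat x(y)$ be the best guess of $Y_0$ given $Y_i=y$, and define

$$
\ell(a,y)=\max_x\Pr[Y_0=x\mid Y_{i-1}=a]-\Pr[Y_0=\hat x(y)\mid Y_{i-1}=a]\ \in[0,1].
$$

The mean of $\ell$ is $\Delta=g_{i-1}-g_i$ under $P$, and $g_{i-1}$ under $P'$. Apply data processing to a coin that shows heads with probability $\ell$. This gives

$$
c_{-1,i}\ \ge\ (g_{i-1}-\Delta)\ln\frac{g_{i-1}(1-\Delta)}{\Delta(1-g_{i-1})}\ \ge\ g_n\ln\frac{g_{i-1}}{\Delta}.
$$

Put $t_i=\ln(g_{i-1}/g_i)$. Then $\Delta/g_{i-1}=1-e^{-t_i}\le t_i$, and $\sum_i t_i\le\ln(g_0/g)$. By concavity of the logarithm,

$$
\sum_{i=1}^n c_{-1,i}\ \ge\ g_n\,n\ln\frac{n}{\ln(g_0/g)} .
\tag{7}
$$

Equations (4) and (5) give $\Phi_i\ge f\theta\,c_{-1,i}$, and (6) follows. The delayed case is treated in Materials and Methods. ∎

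The numbers of relay states do not appear in (6). Larger relays cannot avoid the logarithm.

### C. Energy switching scenario: the exact cost of a long line

A sequence of lines, one for each length $n$, *realizes* a channel $W$ if $W^{(n)}\to W$.

Consider all representations

$$
W=\theta V+(1-\theta)\bar V,\qquad V(y|x)=\sum_uJ(u|x)F(y|u),\qquad 0<\theta\le1,
\tag{8}
$$

where $J$ is a stochastic encoder into a finite set and $F$ is a stochastic decoder. Let

$$
\gamma=1-\sum_u\Big(\frac1L\sum_xJ(u|x)\Big)^2,\qquad 
\gamma_c=1-\frac1L\sum_{x,u}J(u|x)^2 .
$$

These are the probabilities that two encodings differ, for independent inputs and for a common input respectively. Jensen's inequality gives $\gamma\ge\gamma_c$. Define

$$
\nu(W)=\inf\Big\{\theta\gamma+\frac{\theta^2}{1-\theta}\,\gamma_c\Big\},
\tag{9}
$$

where the infimum runs over the representations (8). At $\theta=1$ the second term means $0$ if $\gamma_c=0$, and $+\infty$ otherwise.

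This quantity has a physical meaning. A single node with kernel $J$ and rate $f\theta/(1-\theta)$ changes state with frequency $f$ times the expression in braces. Thus $f\nu(W)$ is the least switching frequency of one heat-bath node from which $W$ can be read out. The optimization over $J$ resembles the one that defines common entropy [12].

**Theorem 2.** *Let $W$ be a channel on $[L]$ whose rows are not all equal. Every sequence of energy switching lines that realizes $W$ satisfies*

$$
\liminf_{n\to\infty}\frac{\dot\sigma}{f\,n\ln n}\ \ge\ \nu(W),
$$

*and for some such sequence the ratio converges to $\nu(W)$.*

Take the symmetric channel of [1], which returns the correct letter with probability $p_m>1/L$ and each other letter with equal probability. The identity encoder with $\theta=(p_m-1/L)/g_0$ gives $\nu\le p_m-1/L$. Theorems 1 and 2 together give the reverse inequality. The optimal EP is therefore

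$$
\dot\sigma\sim f\,(p_m-1/L)\,n\ln n ,
\tag{10}
$$

and the coefficient in Theorem 1 is sharp.

The lines that attain Theorem 2 are not uniform. Their first node fixes $\theta$. After it, every second node is at least twice as slow as the fastest, every fourth node at least four times as slow, and so on. Some variation of the rates is necessary.

**Theorem 3.** *Let $W$ be a channel on $[L]$ with pairwise distinct rows. Consider energy switching lines with $r_1=\dots=r_n$, where the common rate may depend on $n$ and the Hamiltonians are arbitrary. Every sequence of such lines that realizes $W$ satisfies*

$$
\liminf_{n\to\infty}\frac{\dot\sigma}{f\,n\ln n}\ \ge\ \frac32\Big(1-\frac1L\Big),
$$

*and for some such sequence the ratio converges to this value.*

Since $\nu(W)\le1-1/L$, equal rates raise the cost by a factor of at least $3/2$. They also remove any leading-order saving from accepting a noisy output.

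The factor $3/2$ comes from the fate of errors. A relay that errs emits a short pulse, whose width performs a random walk as it travels. The pulse survives $k$ links with probability of order $k^{-1/2}$, and each of those links pays to copy it. Tracking the input requires rates of order at least $fn$. To keep the pulses as rare as input changes, the error probability per draw must then be of order $n^{-3/2}$ or less. In the hierarchical line the slow nodes absorb the pulses, and an error probability close to $1/n$ suffices.

### D. Reservoir switching scenario

Fix $n\ge2$, a strictly positive channel $W$ on $[L]$, a rate $\Gamma>0$ and a number $q\in(0,1/2)$. Each relay has a ground state $*$ and $L$ degenerate excited states, labelled by the letters. This is the level structure of the reservoir switching model in [1]. The excited states have the fixed energy $T\ln[(1-q)/q]$. The rules are as follows.

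- While a node is in state $*$, the next node is frozen.
- While a node holds the letter $a$, the next relay makes the transitions $*\to a$ at rate $\Gamma q$ and $a\to*$ at rate $\Gamma(1-q)$, and no others.
- While the last relay holds $a$, the output is redrawn from $W(\cdot|a)$ at rate $\Gamma$.

The last rule connects the output to one of $L$ reservoirs, whose equilibrium distributions are the rows of $W$. For $L=2$, every positive $W$ is obtained from two thermal baths and a sufficiently degenerate excited level, as in [1].

**Theorem 4.** *In this line $\Phi_i=0$ for every $i<n$, and*

$$
\dot\sigma\le f\Big(1-\frac1L\Big)\max_{x,x'}D\big(W(\cdot|x)\,\|\,W(\cdot|x')\big).
\tag{11}
$$

*For every input letter $x$,*

$$
\big\|W^{(n)}(\cdot|x)-W(\cdot|x)\big\|_{\rm TV}\le nLq+\frac f\Gamma\Big(\frac2q\Big)^{\lceil\log_2n\rceil}.
\tag{12}
$$

Given $\delta\in(0,1)$, choose $q=\delta/(2nL)$ and $\Gamma=(2f/\delta)(2/q)^{\lceil\log_2n\rceil}$. The error is then at most $\delta$, and $\Gamma=f\,n^{O(\log n)}$ at fixed $\delta$ and $L$. For a symmetric channel, the right side of (11) is exactly the EP of one fast link in [1]. The relays add nothing to it.

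At any instant the relays are in equilibrium and independent of the input. The message is carried by which of their fluctuations are able to occur. Right and wrong letters are equally probable, but a wrong letter is typically frozen in place, while the right one appears and disappears many times.

The underlying dynamics is the East model of glassy relaxation [13], of which multicolour versions are also known [14]. Its quasi-polynomial time scale comes from the same recursion as Bennett's reversible simulation of computation [15].

## IV. Distance changes when to inverse multiplex

Consider a fixed number of independent energy switching lines, with independent inputs and the same $L$, $f$ and $n$. Their EP rates add, and so do their mutual informations. By Theorem 2, the optimal cost of realizing channels $W^1,\dots,W^M$ is $\big(\sum_k\nu(W^k)+o(1)\big)fn\ln n$. A channel with equal rows needs no dissipation, and we set $\nu=0$ for it.

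For a symmetric channel, the capacity

$$
C=\ln L+p_m\ln p_m+(1-p_m)\ln\frac{1-p_m}{L-1}
$$

is a strictly convex, increasing function of $g=p_m-1/L\ge0$, and vanishes at $g=0$. By Eq. (10), the cost coefficient is the inverse function $g(C)$, which is strictly concave. Dividing a capacity $0<C\le\ln L$ equally among $M$ lines gives the coefficient $M\,g(C/M)$. This increases strictly with $M$, and is asymptotic to $\sqrt{2(L-1)CM}/L$.

Asymmetric channels do not improve on the best cost per nat.

**Corollary.** *Let $I(W)$ be the mutual information of $W$ with uniform input. Then*

$$
\nu(W)\ge\frac{1-1/L}{\ln L}\,I(W),
$$

*with equality for the noiseless channel.*

*Proof.* In a representation (8), let $U$ be the encoding of a uniform letter $X$, and let $p_u=\Pr[U=u]$. The relative entropy of the law of $X$ given $U=u$ from the uniform law is at most

$$
\min\Big\{\ln L,\ln\frac1{p_u}\Big\}\le\frac{\ln L}{1-1/L}\,(1-p_u).
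$$

The inequality follows from convexity of $-\ln p$ on $[1/L,1]$. Convexity of mutual information in the channel and data processing now give

$$
I(W)\le\theta\,I(X;U)\le\frac{\ln L}{1-1/L}\,\theta\gamma .
$$

Equality for the noiseless channel is Eq. (10) with $p_m=1$. ∎

For a single link, the cost per nat diverges as the channel becomes noiseless [1]. In a long line the links must be nearly noiseless in any case. To leading order, it is then best to run each line at full capacity.

## V. Discussion

Energy switching and reservoir switching behave similarly over one link and very differently over many. The first costs order $n\ln n$, with a coefficient set by how often the message forces a relay to change state. The second can cost no more than a single link. Any lower bound that grows with distance must therefore restrict the kinetics of the relays, and cannot follow from the absence of back-action alone.

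Our lower bounds use the heat-bath rates (2) and the uniform telegraph input. They do not address codes that switch rarely, whose advantage for one channel is discussed in [2]. The exact coefficients in Theorems 2 and 3 concern equal-time readout. With a delay, we have proved only the lower bound in Theorem 1.

We have not determined what happens between the two scenarios. Theorem 4 uses perfect off states and superpolynomial rates. It is open whether the EP can remain bounded if the on/off ratio of the couplings is bounded, or if relays of bounded size have rates polynomial in $n$.

## Appendix: Materials and Methods

### Proof of Lemma 1

Fix $i$, and let $\xi_j,\xi_j'$ be independent exponentials of rate $r_j$. Lack of memory gives the recursion

$$
G_j=(G_{j+1}-\xi_j+\xi_j')\,\mathbf 1\{\xi_j<G_{j+1}\}.
$$

Given $G_{j+1}=t$ and $\xi_j\ge t$, the variable $t-\xi_j+\xi_j'$ is a difference of two independent exponentials. It has mean $0$ and second moment $2/r_j^2$. Therefore

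$$
\mathbb EG_j=\mathbb EG_{j+1}=\frac1{r_i},\qquad 
\mathbb EG_j^2=\mathbb EG_{j+1}^2+\frac{2}{r_j^2}\Pr[G_j>0].
\tag{13}
$$

It follows that $1/\rho_{ji}=m_j:=\mathbb E[G_j\mid G_j>0]$. We have $m_i=1/r_i$ and

$$
m_j=\mathbb E[G_{j+1}-\xi_j\mid G_{j+1}>\xi_j]+1/r_j .
\tag{14}
$$

Thus $\rho_{ji}\le r_j$. Since $\rho_{ji}$ is nondecreasing in $j$, the first upper bound follows.

Conditional on being positive, $G_1$ is a nonnegative variable plus an independent exponential of rate $r_1$. Its mean overshoot above any nonnegative level is therefore at least $1/r_1$. So $m_0\ge1/r_1+1/f$, which is the second upper bound.

For the lower bound we use two standard facts [16]. Log-concavity of densities is preserved by convolution and by restriction to an interval. A positive variable $G$ with log-concave density satisfies $\mathbb E[G-t\mid G>t]\le\mathbb EG$ for $t\ge0$. By the first fact and the recursion, each $G_j$ has a log-concave density conditional on being positive. By the second fact and (14), $m_j\le m_{j+1}+1/r_j$. Summing proves the lower bound.

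Now let the rates be equal and let $j\ge1$. The event $G_j>0$ says that the first $i-j$ partial sums of

$$
G_i-\xi_{i-1},\quad \xi_{i-1}'-\xi_{i-2},\quad\dots
$$

are positive. These increments are independent, identically distributed, symmetric and continuous. By Sparre Andersen's theorem [17], the probability is $u_{i-j}$. We recall the bounds

$$
u_k\le(k+1)^{-1/2}\quad(k\ge0),\qquad u_k\ge\frac1{2\sqrt k}\quad(k\ge1).
$$

Equation (13) gives $\mathbb EG_1^2=2r^{-2}\sum_{k<i}u_k\le4\sqrt n/r^2$. Hence

$$
\rho_{0i}=r\,\mathbb E[1-e^{-fG_1}]\ge r\Big(f\,\mathbb EG_1-\frac{f^2}{2}\mathbb EG_1^2\Big)\ge f\Big(1-\frac{2f\sqrt n}{r}\Big).\qquad∎
$$

### Proof of Theorem 1 with a delay

Let $\theta_\tau$ be the probability that the lineage of $X_n(\tau)$ ends at the input draw that is current at time $0$. As in Eq. (3), $g\le\theta_\tau g_n$.

Successive rings of clock $i$ are separated by an exponential time of rate $r_i$. Thus $\rho_{0i}$ is the frequency with which the input ancestor of node $i$ changes. Lineages do not cross, so this is also the frequency of input draws that ever reach node $i$. In particular, $\rho_{0i}\ge\rho_{0n}$.

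A fraction $\rho_{0n}/f$ of the input draws reach node $n$, and the lifetime of a draw has second moment $2/f^2$. By the Cauchy–Schwarz inequality, those draws occupy at most a fraction $\sqrt{2\rho_{0n}/f}$ of the time. This fraction is at least $\theta_\tau$. Therefore

$$
\rho_{0i}\,g_n\ge f\theta_\tau^2g_n/2\ge fg^2/2 .
$$

Equation (7) still holds, because $g\le g_n$. Combining it with $\Phi_i\ge\rho_{0i}c_{-1,i}$ completes the proof. ∎

### Proof of the lower bounds in Theorems 2 and 3

Pass to a subsequence along which $\dot\sigma/(fn\ln n)$ tends to its lower limit, which we may assume finite. Write $\theta_n$ for the number in Eq. (3). It is at least the total variation distance between any two rows of $W^{(n)}$. We may therefore assume $\theta_n\to\theta>0$.

Let $h_j(a)$ be the law of $Y_n$ given $Y_j=a$, viewed as a vector in $\mathbb R^L$. Then $N_j=h_j(Y_j)$ is a martingale in the probability simplex. Its mean square increments $v_j=\mathbb E|N_j-N_{j-1}|^2$ satisfy $\sum_jv_j\le1$.

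**Step 1: a link with a small increment is expensive.** Suppose $v_i\le v\le\eta^2$, with $v,\eta>0$. We claim that

$$
c_{ji}\ge\Big(Q_j\big[\,|h_{i-1}(A)-h_{i-1}(A')|>2\eta\,\big]-\frac v{\eta^2}\Big)\ln\frac{\eta^2}{v}-\ln2 .
\tag{15}
$$

Indeed, $c_{ji}$ is the relative entropy between two laws of a triple $(A,A',B)$ with $(A,A')\sim Q_j$. In the first, $B$ is drawn from $W_i(\cdot|A)$. In the second, it is drawn from $W_i(\cdot|A')$.

Consider the event $|h_i(B)-h_{i-1}(A')|>\eta$. By Chebyshev's inequality, its probability $p'$ under the second law is at most $v/\eta^2$. By Chebyshev's inequality and the triangle inequality, its probability $p$ under the first law is at least the bracket in (15). Data processing gives $c_{ji}\ge p\ln(1/p')-\ln2$, which proves the claim.

**Step 2: extracting an encoder.** Suppose that, for some $\alpha>0$,

$$
v_i\le n^{-\alpha}\quad\text{for all but }o(n)\text{ indices }i.
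\tag{16}
$$

Among the indices with $v_i\le n^{-\alpha}$, let $i=i(n)$ minimize $\Phi_i$. Then $\dot\sigma\ge(1-o(1))\,n\Phi_i$.

Along a further subsequence, the law of $N_{i-1}$ given $Y_0=x$ converges weakly to a measure $\mu_x$, for each $x$. The means $V(\cdot|x)=\int z\,\mu_x(dz)$ satisfy $W=\theta V+(1-\theta)\bar V$, by Eq. (3). Put $\mu=L^{-1}\sum_x\mu_x$ and

$$
\gamma=1-\sum_z\mu(\{z\})^2,\qquad \gamma_c=1-\frac1L\sum_{x,z}\mu_x(\{z\})^2 .
$$

Again $\gamma\ge\gamma_c$. Apply (15) with $v=n^{-\alpha}$. Let $n\to\infty$, using the portmanteau theorem for open sets, and then let $\eta\to0$. This yields

$$
\liminf\frac{c_{-1,i}}{\ln n}\ge\alpha\gamma,\qquad \liminf\frac{c_{0i}}{\ln n}\ge\alpha\gamma_c .
$$

Keeping the first two terms of Eq. (4), we conclude that

$$
\liminf\frac{\dot\sigma}{n\ln n}\ \ge\ \alpha\liminf\big[\rho_{0i}(\gamma-\gamma_c)+\rho_{1i}\gamma_c\big].
\tag{17}
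$$

**Step 3: arbitrary rates.** Since $\sum_jv_j\le1$, condition (16) holds for every $\alpha<1$. By (5), the right side of (17) is at least

$$
\alpha f\Big(\theta\gamma+\frac{\theta^2}{1-\theta}\gamma_c\Big),
$$

with the convention of (9) at $\theta=1$.

It remains to replace the $\mu_x$ by a finite encoder. If $\gamma_c=0$, they are point masses and already form one. Otherwise $\theta<1$, since the lower limit is finite. Keep finitely many atoms $z$ of $\mu$ as code letters, with $J(z|x)=\mu_x(\{z\})$ and $F(y|z)=z_y$. For each $x$, merge the rest of $\mu_x$ into one new letter, decoded as the mean of that remainder.

This leaves $V$ unchanged. As more atoms are kept, the two disagreement probabilities of the finite encoder have upper limits at most $\gamma$ and $\gamma_c$. Hence the lower limit in Theorem 2 is at least $\alpha\nu(W)$. Let $\alpha\uparrow1$.

**Step 4: equal rates.** Since $1+nf/r\le1/\theta_n$, we have $r\ge cfn$ for some $c>0$ and all large $n$.

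Data processing and Pinsker's inequality give $D_i(a,a')\ge\frac12|h_{i-1}(a)-h_{i-1}(a')|^2$. Orthogonality of martingale increments then gives

$$
c_{ji}\ge\sum_{l=\max(j,0)+1}^{i-1}v_l .
$$

Insert this in Eq. (4) and exchange the sums, to get $\Phi_i\ge\sum_{l=1}^{i-1}\rho_{li}v_l$. By Lemma 1,

$$
\dot\sigma\ge r\sum_lv_l\sum_{k=1}^{n-l}u_k\ge\frac{cfn}{2}\sum_lv_l\sqrt{n-l}.
$$

Thus $\sum_lv_l\sqrt{n-l}=O(\ln n)$. If $m$ of the $v_l$ exceed $n^{-\alpha}$, it follows that $m^{3/2}=O(n^\alpha\ln n)$. So (16) now holds for every $\alpha<3/2$.

Lemma 1 also gives $\rho_{0i}\ge f(1-o(1))$ and $\rho_{1i}\ge cf\sqrt n/2\to\infty$. Since the left side of (17) is finite, $\gamma_c=0$. Each $\mu_x$ is therefore the point mass at $V(\cdot|x)$. These points are distinct, because the rows of $W$ are distinct. Hence $\gamma=1-1/L$, and letting $\alpha\uparrow3/2$ in (17) proves the lower bound in Theorem 3. ∎

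### Proof of the upper bounds in Theorems 2 and 3

Fix a representation (8) for which the expression in (9) is finite. Let $m$ be the larger of $L$ and the number of code letters. Node 1 applies $J$, nodes $2,\dots,n-1$ copy, and node $n$ applies $F$. Mix each of these kernels with the uniform distribution, with weight $\varepsilon$. We call a draw *faulty* when it uses the uniform part.

All kernel entries are at least $\varepsilon/m$, so

$$
D_i(a,a')\le\ln(m/\varepsilon)\,\mathbf 1\{a\ne a'\}.
$$

In particular, $\Phi_1\le f\ln(m/\varepsilon)$.

Let $i\ge2$. In the absence of faults, $A\ne A'$ has probability $\gamma$ under $Q_{-1}$, probability $\gamma_c$ under $Q_0$, and probability $0$ under the other $Q_j$. Each relay at which the lineages are separate adds at most $2\varepsilon$ to this probability. Equation (4) gives

$$
\Phi_i\le\ln\frac m\varepsilon\,\Big[\rho_{0i}(\gamma-\gamma_c)+\rho_{1i}\gamma_c+2\varepsilon\sum_{l=1}^{i-1}\rho_{li}\Big].
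\tag{18}
$$

If $n\varepsilon\to0$, the channel along a lineage converges to the $V$ of (8).

**Theorem 2.** Take $r_1=f\theta/(1-\theta)$ if $\theta<1$, and $r_1=f\ln n$ if $\theta=1$. Let $2^{b(i)}$ be the largest power of two dividing $i$, and set

$$
r_i=\frac{fn(\ln n)^2}{2^{b(i)}}\quad(2\le i\le n),\qquad \varepsilon=\frac1{n(\ln n)^4}.
$$

Since $\sum_{i\le n}2^{b(i)}\le n(1+\log_2n)$, we have $f\sum_{i\ge2}1/r_i\to0$. So $\theta_n\to\theta$, and the lines realize $W$.

Any $k$ consecutive integers include a multiple of a power of two larger than $k/2$. Lemma 1 therefore gives

$$
\rho_{li}\le\frac{2fn(\ln n)^2}{i-l+1}\quad(l\ge2),\qquad \rho_{1i}\le r_1,\qquad \rho_{0i}\le f\theta .
$$

The last term in the bracket of (18) is $O(f/\ln n)$, uniformly in $i$. Also $\ln(m/\varepsilon)\sim\ln n$. Summing over $i$,

$$
\dot\sigma\le\Big(\theta\gamma+\frac{\theta^2}{1-\theta}\gamma_c+o(1)\Big)f\,n\ln n .
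$$

Finally, let the representation approach the infimum (9) sufficiently slowly as $n$ grows.

**Theorem 3.** Take $J$ to be the identity and $F=W$, so that $\gamma=1-1/L$ and $\gamma_c=0$. Set $r=fn\ln n$ and $\varepsilon=n^{-3/2}(\ln n)^{-2}$. Then $\theta_n\to1$, and the lines realize $W$. By Lemma 1, $\rho_{0i}\le f$ and $\sum_l\rho_{li}\le2r\sqrt n$. The bracket in (18) is at most $f(1-1/L+4/\ln n)$, while $\ln(m/\varepsilon)\sim\frac32\ln n$. ∎

### Proof of Theorem 4

**Equilibrium of the relays.** The line is irreducible, by induction on the number of nodes. To change a relay from $b$ to $b'$, bring its predecessor to $b$ and de-excite the relay, then bring its predecessor to $b'$ and excite it. The output can be changed whenever the last relay holds a letter.

Let $\pi$ give weights proportional to $1-q$ to the state $*$ and to $q$ to each letter. For every fixed input, the relays satisfy detailed balance with respect to $\pi^{\otimes(n-1)}$. The chain $(X_0,\dots,X_{n-1})$ is therefore reversible, and $\Phi_i=0$ for $i<n$. Moreover, given the input trajectory, the relays have law $\pi^{\otimes(n-1)}$ at every time.

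**Entropy production of the output.** During an interval of constant input, each relay shows at most one letter. To see this, suppose that its predecessor shows no letter other than $a$. A relay that starts in another letter stays there, and a relay that starts in $\{*,a\}$ stays in that set. The claim follows by induction along the line.

Let $a_1,a_2,\dots$ be the letters read at successive updates of the output, and let $y_k\sim W(\cdot|a_k)$ be the values drawn. Up to bounded end terms, the entropy flow is

$$
\sum_k\ln\frac{W(y_k|a_k)}{W(y_k|a_{k+1})}.
$$

Given the upstream trajectory and the update times, its mean is $\sum_kD(W(\cdot|a_k)\|W(\cdot|a_{k+1}))$. By the preceding claim, the number of nonzero terms is at most the number of input changes. These occur at rate $f(1-1/L)$, which proves (11).

**Accuracy.** Condition on $X_0(0)=x$. The last input draw occurred a time $\tau$ earlier, where $\tau$ is exponential with rate $f$. With probability at least $1-nLq$, no relay then held a letter other than $x$.

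On that event, the variables $\eta_j=\mathbf 1\{X_j=x\}$, for $1\le j<n$, start as independent Bernoulli$(q)$ variables. They evolve as the East model: $\eta_j$ is redrawn at rate $\Gamma$ whenever $\eta_{j-1}=1$, with $\eta_0=1$. If the output is updated at least once during this period, its final law is $W(\cdot|x)$.

By the Feynman–Kac formula, the probability of no update is at most $e^{-\lambda\tau}$. Here $\lambda$ is the minimum, over functions $\chi(\eta_1,\dots,\eta_{n-1})$ with $\mathbb E\chi^2=1$, of

$$
\Gamma\Big(\sum_{j<n}\mathbb E[\eta_{j-1}\operatorname{Var}_j\chi]+\mathbb E[\eta_{n-1}\chi^2]\Big).
$$

Expectations here and below are under the Bernoulli product measure, and $\operatorname{Var}_j$ is the variance over $\eta_j$ alone. Averaging over $\tau$ bounds the probability of no update by $f/\lambda$.

It remains to bound $\lambda$. We use a version of the standard bisection argument for the East model [18]. Let $\Lambda_m$ be the least constant such that

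$$
\mathbb E\operatorname{Var}_m\phi\le\Lambda_m\sum_{j=1}^m\mathbb E[\eta_{j-1}\operatorname{Var}_j\phi]
\tag{19}
$$

for all $\phi(\eta_1,\dots,\eta_m)$. Clearly $\Lambda_1=1$.

For a function $\psi$ of $\eta_k$ with values $\psi_0,\psi_1$,

$$
q\psi_1^2+(1-q)\psi_0^2\le2\psi_1^2+2(1-q)(\psi_1-\psi_0)^2
=\frac2q\big(\mathbb E_k[\eta_k\psi^2]+\operatorname{Var}_k\psi\big),
$$

where $\mathbb E_k$ averages over $\eta_k$. Apply this to $\psi=\phi-\mathbb E_{k+m}\phi$. The projections $1-\mathbb E_k$ and $1-\mathbb E_{k+m}$ commute, so $\mathbb E\operatorname{Var}_k\psi\le\mathbb E\operatorname{Var}_k\phi$. We obtain

$$
\mathbb E\operatorname{Var}_{k+m}\phi\le\frac2q\big(\mathbb E[\eta_k\operatorname{Var}_{k+m}\phi]+\mathbb E\operatorname{Var}_k\phi\big).
$$

Bound the first term by (19) on the sites $k+1,\dots,k+m$, conditional on the earlier sites with $\eta_k=1$. Bound the second by (19) on the sites $1,\dots,k$, conditional on the later sites. The two blocks are disjoint, so

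$$
\Lambda_{k+m}\le\frac2q\max(\Lambda_k,\Lambda_m),\qquad\text{and hence}\qquad \Lambda_n\le(2/q)^{\lceil\log_2n\rceil}.
$$

Finally, introduce an auxiliary Bernoulli$(q)$ variable $\eta_n$, and take $\phi=\chi\,(\eta_n-q)/\sqrt{q(1-q)}$ in (19) with $m=n$. This gives $\lambda\ge\Gamma/\Lambda_n$, which proves (12). ∎
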